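# Sharp Conditions on Regularization for Continual Federated Meta-Learning Without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge platforms must learn new tasks after the data of earlier tasks are gone. Yue et al. proposed to do so by minimizing a federated MAML objective plus a Bregman divergence from the prior model. We ask which regularizers let such a learner retain knowledge over a whole stream of tasks. We give a complete answer for generalized linear models with a common teacher in dimension at least three. For the standard MAML objective with a nonlinear link, no convex regularizer works: some tasks make the learner cycle forever. We then add the support loss to the objective with a weight $\gamma$. Cycles disappear if and only if $\gamma$ reaches an explicit critical value and the regularizer is a Bregman divergence up to a monotone rescaling. For logistic regression, the critical value equals the adaptation stepsize $\alpha$. Three tasks detect every failure, and two do not. Above the critical value, a strongly convex Bregman regularizer gives a dimension-free bound on lifetime forgetting, although the objective is non-convex. For logistic regression with $\gamma=0$, correctly labeled tasks can instead steer the learner between any two models other than the teacher, for every regularization strength.

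## 1 Introduction

A platform that serves edge devices receives learning tasks one after another. Each device holds few samples, and these are rarely available once its task is finished. The platform therefore needs a model that adapts quickly and keeps what it has learned.

Yue et al. [1] address both needs in one optimization problem. The loss is the one-step MAML objective [2], averaged over edge nodes. The regularizer is a Bregman divergence from the prior model. Their algorithm, ADMM-FedMeta, computes approximate stationary points of this problem. For the squared Euclidean distance, they bound the effect of one such update on the previous task by a term of order $1/\lambda$, where $\lambda$ is the regularization strength.

A one-step bound of this kind holds because the model moves little. It does not distinguish Bregman divergences from other penalties, and it allows many small moves to undo everything that was learned. This leads to the question of this paper: *when the regularized meta-learning update is repeated, which regularizers prevent forgetting?*

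We study the question in a favorable setting. All sample losses are convex, and one teacher model labels all data. We begin with a weak requirement: the learner should never leave a model and later return exactly to it. Otherwise, repeating the same tasks makes it learn and lose the same information forever. Even this requirement determines the regularizer, and it also forces a change in the objective.

Two difficulties arise. First, adaptation destroys convexity, so a meta-gradient step can point away from the teacher. We compute exactly how much support loss offsets this effect. Second, a general regularizer may be nonsmooth and may depend discontinuously on the prior model. We recover a mirror map from it by incidence geometry, without differentiating in the prior model.

Our contributions are the following.

- We classify all learners without cycles (Theorem 1). The regularizer must be of Bregman type, and the support loss must have weight at least $\gamma^*(\alpha)$. These conditions are also sufficient. For logistic regression, $\gamma^*(\alpha)=\alpha$.
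- We bound lifetime forgetting above the critical weight, for any task order and inexact stationary points (Theorem 2). For logistic regression, the same weight is the exact threshold for the absence of spurious stationary points (Corollary 2).
- We show that both kinds of failure can be severe for every $\lambda$. Below the critical weight, the learner can be steered arbitrarily far from the teacher (Theorem 3). With a smooth, strictly convex, non-Euclidean norm penalty, three fixed tasks make the loss grow exponentially (Theorem 4).

## 2 Related Work

Three lines of work are closest to ours.

**Meta-Learning.** The analyses of MAML in [3], of ADMM-FedMeta in [1], and of its extension in [4] concern stationary points of a fixed objective. Global optimality is studied in [5, 6]. Adding losses from earlier stages of adaptation is a known training device; MAML++ [7] uses intermediate query losses. We know of no earlier sharp threshold for such a weight. We use the matching losses of [8], and our inequality (7) is the property known as quasar-convexity [9, 10].

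**Continual Learning.** Jointly realizable tasks are a standard setting for the theory of forgetting [11]. Rates are known for Euclidean regularization under cyclic and random orders [12, 13], and near-optimal rates for random Euclidean projections appear in [14]. Homogeneous networks are studied through sequential projections in [15]. These works fix the geometry and have no adaptation step. We let the regularizer vary and obtain necessary as well as sufficient conditions.

**Bregman Divergences.** Their sufficiency for convex problems goes back to Bregman [16], and we use the three-point identity of [17]. They have been characterized through axioms for inference [18] and through optimality of the mean [19]. The question of when a smooth metric admits a mirror map is discussed in [20]. Our hypothesis is dynamical and involves only three tasks.

The normalization along triangles in Lemma 4 is a Desargues-type argument. A similar idea appears in the decision theory of Gilboa and Schmeidler [21]. For norms, Stiles [22] characterized Hilbert spaces by the limits of alternating projections, and Sethares [23] showed local instability of LMS variants with a nonlinear function of the features. These are the closest precedents for Theorem 4. Its planar part uses the classical antinorm [24].

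## 3 Continual Federated Meta-Learning With a General Regularizer

### 3.1 Problem Formulation

A teacher $u\in\mathbb R^n$ labels each feature $a$, with $\|a\|\le1$, by $b=\sigma(\langle a,u\rangle)$. The sample loss is

$$l(\theta;a,b)=\int_{\sigma^{-1}(b)}^{\langle a,\theta\rangle}(\sigma(s)-b)\,ds .$$

**Assumption 1 (Link).** The function $\sigma:\mathbb R\to\mathbb R$ is twice continuously differentiable, and $0<\sigma'\le\mu$.

The loss is then convex, $\mu$-smooth, nonnegative, and zero at $u$. The identity link gives least squares. The logistic link $\sigma(s)=1/(1+e^{-s})$ gives cross-entropy with soft labels, up to a constant.

Let $f_i$ and $q_i$ be the average losses on the finite support and query sets of node $i$. Fix $\alpha,\gamma\ge0$. A *$u$-task* is a function

$$F(\theta)=\sum_i w_i\big[q_i(\phi_i(\theta))+\gamma f_i(\theta)\big],\qquad \phi_i(\theta)=\theta-\alpha\nabla f_i(\theta),\tag{1}$$

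with finitely many nodes and all samples labeled by $u$. The weights are positive reals with $\sum_iw_i\le1$; any missing weight can be assigned to a node whose features are zero. We have $F\ge0=F(u)$. The objective of [1] is the case $\gamma=0$.

Given tasks $F_1,F_2,\dots$ and $\lambda>0$, the platform selects

$$\theta_k\in\arg\min_\theta\ F_k(\theta)+\lambda\,d(\theta,\theta_{k-1}).\tag{2}$$

**Assumption 2 (Regularizer).** For each $y\in\mathbb R^n$, the function $d(\cdot,y):\mathbb R^n\to\mathbb R$ is convex, zero and differentiable at $y$, and positive elsewhere.

Both assumptions hold throughout. Nothing is assumed about the dependence of $d$ on $y$. Examples are squared norms, positive definite quadratic forms whose matrix depends on $y$, and Bregman divergences

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle ,$$

where $h$ is differentiable and strictly convex on $\mathbb R^n$.

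Write $\partial d(x,y)$ for the subdifferential in $x$. Since $d(\cdot,y)$ is coercive, (2) has a solution. Every solution satisfies

$$-\nabla F_k(\theta_k)\in\lambda\,\partial d(\theta_k,\theta_{k-1}),\tag{3}$$

and the converse holds when $F_k$ is convex.

**Definition 1 (Cycle).** A cycle of length $m$ is a nonconstant sequence $\theta_0,\dots,\theta_m=\theta_0$ that satisfies (2) for some $\lambda>0$, some teacher $u$, and some $u$-tasks $F_1,\dots,F_m$.

Each move in (2) strictly lowers the current task's loss. In a cycle, this gain is entirely lost by the time the task returns.

**Definition 2 (Bregman Type).** The regularizer is of Bregman type if $d(x,y)=\psi_y(D_h(x,y))$ for one Bregman divergence $D_h$ and strictly increasing functions $\psi_y$.

The functions $\psi_y$ only change the effective value of $\lambda$ in (3).

### 3.2 A Critical Weight for the Support Loss

For real $s,t$, put

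$$S(s,t)=(\sigma(s)-\sigma(t))(s-t),\qquad E(s,t)=\sigma'(s)(s-t)-(\sigma(s)-\sigma(t)).$$

Thus $E$ measures the gap between a tangent and a secant of the link. Define

$$\gamma^*(\alpha)=\sup_{s\ne t,\ s',t'}\frac{\alpha\,|\sigma(s')-\sigma(t')|\,|E(s,t)|-S(s',t')}{S(s,t)}\in[0,\infty].\tag{4}$$

**Lemma 1.**

1. $\gamma^*(\alpha)=0$ if and only if $\alpha=0$ or $\sigma$ is affine.
2. For the logistic link, $|E|\le S$ and $\gamma^*(\alpha)=\alpha$.
3. If $\sigma'\ge\mu_0>0$, then $\gamma^*(\alpha)\le\alpha^2\mu(\mu-\mu_0)^2/(4\mu_0)$.

*Proof.* See Appendix A. ∎

The quantity (4) comes from an identity. For a support feature $a$ and a query feature $c$ of node $i$, write

$$s=\langle a,\theta\rangle,\quad t=\langle a,u\rangle,\quad s'=\langle c,\phi_i(\theta)\rangle,\quad t'=\langle c,u\rangle .$$

Then $(I-\alpha\nabla^2f_i(\theta))(\theta-u)=\phi_i(\theta)-u-\alpha\operatorname{avg}_aE(s,t)\,a$. The chain rule gives

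$$\langle\nabla F(\theta),\theta-u\rangle=\sum_iw_i\operatorname{avg}_{a,c}\Big[S(s',t')-\alpha\langle a,c\rangle\big(\sigma(s')-\sigma(t')\big)E(s,t)+\gamma S(s,t)\Big].\tag{5}$$

Call a $u$-task *misleading* at $\theta$ if (5) is negative, and define the open set

$$B_u=\{\theta:\text{ some }u\text{-task is misleading at }\theta\}.\tag{6}$$

**Lemma 2.**

1. If $\gamma\ge\gamma^*(\alpha)$, then $B_u$ is empty for every $u$.
2. If $\gamma>\gamma^*(\alpha)$, there is $\kappa\in(0,1]$, depending only on $\sigma,\alpha,\gamma$, such that every $u$-task satisfies
$$\langle\nabla F(\theta),\theta-u\rangle\ge\kappa F(\theta)\quad\text{for all }\theta.\tag{7}$$
For the logistic link, one can take $\kappa=1-\alpha/\gamma$.
3. If $\gamma<\gamma^*(\alpha)$ and $n\ge3$, then $B_u$ contains a half-line for some $u$.
4. For the logistic link with $\gamma=0<\alpha$ and $n\ge2$, we have $B_u=\mathbb R^n\setminus\{u\}$ for every $u$.

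*Proof.* See Appendix B. ∎

Our constructions also use the following simple tasks.

**Lemma 3.** If $\langle p,u-x\rangle>0$, there is a convex function $G$, a positive multiple of a one-node $u$-task, with $\nabla G(x)=-p$.

*Proof.* Take the support feature $0$, so that $f=0$ and $\phi(\theta)=\theta$. Take the query feature $c=p/\|p\|$ and the weight

$$w=\frac{\|p\|}{\sigma(\langle c,u\rangle)-\sigma(\langle c,x\rangle)}>0 .\tag{8}$$

Then $G=wq$ has the required gradient. ∎

## 4 Performance Analysis

We first classify the learners without cycles. We then bound forgetting above the critical weight, and finally examine what happens when either condition fails.

### 4.1 Classification of Learners Without Cycles

**Theorem 1 (Classification).** Let $n\ge3$. The following are equivalent.

1. There is no cycle of length at most three.
2. There is no cycle of any length, even if (2) is relaxed to the stationarity condition (3).
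3. The regularizer is of Bregman type and $\gamma\ge\gamma^*(\alpha)$.

*Proof.* Under condition 3, every move lowers $D_h(u,\theta_k)$. Under condition 1, the subgradients of $d$ around every triangle must be linearly dependent. This yields a map $T$ whose increments are parallel to those subgradients (Appendix C), and $T$ must be a gradient (Appendix D). A misleading task would then create a cycle of length two. Appendix E gives the complete argument. ∎

The theorem shows that the family of regularizers chosen in [1] is essentially the only possible one. It also shows that regularization alone is insufficient.

**Corollary 1.**

1. Let $n\ge3$ and $\gamma=0<\alpha$. If $\sigma$ is not affine, every regularizer admits a cycle of length at most three.
2. In any dimension, if $d$ is of Bregman type and $d(y+v,y)=d(y-v,y)$ for all $y,v$, then $h$ is quadratic.

*Proof.* Part 1 follows from Lemma 1 and Theorem 1. In part 2, we have $h(y+v)-h(y-v)=2\langle\nabla h(y),v\rangle$. Differentiating in $v$ gives $\nabla h(y+v)+\nabla h(y-v)=2\nabla h(y)$. A continuous solution of this equation is affine. ∎

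For example, when $n\ge3$, a penalty $(x-y)^\top H(y)(x-y)$ admits cycles unless all the matrices $H(y)$ are proportional.

### 4.2 Forgetting Above the Critical Weight

ADMM-FedMeta returns approximate stationary points, so we allow errors in (3).

**Theorem 2 (Lifetime Forgetting).** Let $\gamma>\gamma^*(\alpha)$ and $\alpha\mu\le2$, and let $h$ be $M$-strongly convex. Let $F_1,F_2,\dots$ be any $u$-tasks, and suppose

$$\big\|\nabla F_k(\theta_k)+\lambda\big(\nabla h(\theta_k)-\nabla h(\theta_{k-1})\big)\big\|\le\epsilon_k .$$

Then, with $\kappa$ from Lemma 2, every integer lag $j\ge0$ satisfies

$$\sum_{k\ge1}F_k(\theta_{k+j})\le2\max\Big\{\frac\lambda\kappa,\frac{\mu(1+\gamma)j^2}{M}\Big\}\Big(\sqrt{D_h(u,\theta_0)}+\frac{\sqrt{2/M}}{\lambda}\sum_{k\ge1}\epsilon_k\Big)^2 .$$

*Proof.* See Appendix F. ∎

The term $F_k(\theta_{k+j})$ dominates the adapted query loss on task $k$ after $j$ further tasks. With summable errors, these losses have a finite total over an infinite stream. For logistic regression, $\gamma=2\alpha>0$ gives $\kappa=1/2$. The added term needs no extra gradient evaluation, because each node already computes $\nabla f_i$ for adaptation.

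The critical weight also governs a single, unregularized meta-learning problem.

**Corollary 2 (Landscape).** Take the logistic link and $n\ge3$. All stationary points of all $u$-tasks, for all $u$, are global minimizers if and only if $\gamma\ge\alpha$.

*Proof.* Suppose $\gamma\ge\alpha$. Since $|E|\le S$, each bracket in (5) is at least

$$S(s',t')+\gamma\big(1-|\sigma(s')-\sigma(t')|\big)S(s,t).$$

At a stationary point, all terms $S(s',t')$ and $\gamma S(s,t)$ therefore vanish, so $F=0$.

If $\gamma<\alpha$, take a task $F$ that is misleading at some $x$. Apply Lemma 3 with $p=\nabla F(x)$. A small multiple of $F+G$ is a $u$-task that is stationary and positive at $x$. ∎

### 4.3 Forgetting When a Condition Fails

The cycles in Theorem 1 may be small, and they may require a small $\lambda$. The next two results have neither limitation.

**Theorem 3 (Steering).** Let $n\ge3$ and $d=D_h$ with $h$ strongly convex. Fix any $\lambda>0$.

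1. If $\gamma<\gamma^*(\alpha)$, then $\|\theta_k\|\to\infty$ for some teacher $u$, initial model, and sequence of $u$-tasks.
2. Take the logistic link and $\gamma=0<\alpha$. For every teacher $u$ and all $y,z\ne u$, a finite sequence of $u$-tasks takes the learner from $y$ to $z$.

In both parts, every task has two nodes and every problem (2) has a unique solution.

*Proof.* See Appendix G. ∎

Part 2 applies to the objective and Euclidean regularizer of [1]. Choose $y$ arbitrarily close to the teacher and $z$ arbitrarily poor, and join a sequence from $y$ to $z$ with one from $z$ to $y$. On the resulting periodic stream, the learner visits both models forever. This is consistent with the one-step bound of [1], since each move is small.

**Theorem 4 (Norm Penalties).** Take the identity link and $d(x,y)=\frac12N(x-y)^2$. Here $N$ is a strictly convex norm, differentiable away from zero, that does not come from an inner product.

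1. Let $n\ge3$ and fix $u$. There are three $u$-tasks such that, for every $\lambda>0$, their total loss grows exponentially under cyclic training from every initial model outside a hyperplane.
2. There is no cycle of length two. If $n=2$, there is no cycle of any length.

*Proof.* See Appendix H. ∎

These penalties are not of Bregman type, by Corollary 1. Hence neither the three tasks nor the three dimensions in Theorem 1 can be reduced.

## 5 Worked Examples

We give two examples that can be checked by hand.

**A misleading logistic task.** Let $u=0$, $\gamma=0$, $0<\alpha\le1$, and $\theta=(\ln3,1,0)$. For the support feature $a=e_1$, we have

$$E=\tfrac3{16}\ln3-\tfrac14<0,\qquad \phi(\theta)=(\ln3-\alpha/4,\,1,\,0).$$

Take the query feature $c=\frac12(-1,\ \ln3-\alpha/4+\alpha|E|/2,\ 0)$. Then $s'=\alpha|E|/4$, and (5) equals $-s'(\sigma(s')-\frac12)<0$. A small gradient step on this correctly labeled task increases the distance to the teacher.

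**Three tasks for $\ell_p$ penalties.** Let $1<p<\infty$, $p\ne2$, and $t=2^{p/2}$. Take zero support features, and query features proportional to

$$(-t,1,1),\qquad(1,-t,1),\qquad(1,1,-t).$$

Under the penalty $\frac12\|x-y\|_p^2$, the update directions have the same form with $t$ replaced by $\tilde t=t^{1/(p-1)}$. The determinant in Appendix H has the sign of $(2-t)(2-\tilde t)$, which is negative. These three tasks therefore have the property in Theorem 4(1).

## 6 Conclusion

We determined when regularized continual meta-learning of a generalized linear model avoids cycles. The regularizer must be of Bregman type, and the objective must contain enough support loss. For logistic regression, the required weight is exactly the adaptation stepsize.

Several questions remain. We treated one adaptation step, and the critical weight for several steps is unknown. The weight (4) covers all teachers, and a bound on the teacher may lower it. Our regularizers depend on the past only through the prior model, so penalties that store statistics of old data are not covered. Finally, constrained domains admit further proximal distances with Bregman-type descent inequalities [25], and they need a separate classification.

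# Appendix

## A Proof of Lemma 1

The numerator in (4) equals

$$|\sigma(s')-\sigma(t')|\big(\alpha|E(s,t)|-|s'-t'|\big).\tag{9}$$

It is zero when $s'=t'$, and it can be positive exactly when $\alpha E$ is not identically zero. Since $E\equiv0$ exactly for affine links, part 1 follows.

For part 3, (9) is at most $\mu\alpha^2E(s,t)^2/4$. Combine this with $|E(s,t)|\le(\mu-\mu_0)|s-t|$ and $S(s,t)\ge\mu_0(s-t)^2$.

For the logistic link, $|\sigma''|\le\sigma'$. Hence $|\sigma'(s)-\sigma'(v)|\le|\sigma(s)-\sigma(t)|$ for $v$ between $s$ and $t$. Since $E(s,t)=\int_t^s(\sigma'(s)-\sigma'(v))\,dv$, we get $|E|\le S$. Also $|\sigma(s')-\sigma(t')|<1$, so $\gamma^*(\alpha)\le\alpha$.

Conversely, fix $s,s',t'$ and let $t\to-\infty$. Then $S(s,t)\to\infty$ and $E(s,t)/S(s,t)\to\sigma'(s)/\sigma(s)=1-\sigma(s)$. The ratio in (4) tends to $\alpha|\sigma(s')-\sigma(t')|(1-\sigma(s))$, whose supremum is $\alpha$. ∎

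## B Proof of Lemma 2

**Part 1.** By (4) and $|\langle a,c\rangle|\le1$, every bracket in (5) is nonnegative. This includes the case $s=t$, where $E=0$.

**Part 2.** Each sample loss is at most the corresponding value of $S$. If $\alpha=0$, we can thus take $\kappa=1$.

Let $\alpha>0$. The function $\gamma^*$ is convex, being a supremum of affine functions. Moreover, $\gamma^*(2\alpha)\le4\gamma^*(\alpha)$. To see this from (9), replace the interval between $s'$ and $t'$ by the half on which $\sigma$ increases more. So $\gamma^*$ is finite on $[0,2\alpha]$ and continuous at $\alpha$.

Choose $\alpha'>\alpha$ with $\gamma^*(\alpha')\le\gamma$. By (4), each bracket in (5) is at least

$$(1-\alpha/\alpha')\big(S(s',t')+\gamma S(s,t)\big).$$

This gives (7) with $\kappa=1-\alpha/\alpha'$. For the logistic link, take $\alpha'=\gamma$.

**Part 3.** Choose $s,t,s',t'$ and $\varrho\in(-1,1)$ such that

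$$S(s',t')-\alpha\varrho\big(\sigma(s')-\sigma(t')\big)E(s,t)+\gamma S(s,t)<0 .$$

Put $\tilde s=s-\alpha(\sigma(s)-\sigma(t))$. For $R'\ge R>0$, set

$$u=te_1+Re_3,\quad\theta=se_1+R'e_2,\quad a=e_1,\quad c=\varrho e_1+\frac{s'-\varrho\tilde s}{R'}e_2+\frac{t'-\varrho t}{R}e_3 .$$

Fix $R$ so large that $\|c\|\le1$ for all $R'\ge R$. Since $\phi(\theta)=\tilde se_1+R'e_2$, these features realize the four chosen numbers, and $\langle a,c\rangle=\varrho$. Thus $\theta\in B_u$ for all $R'\ge R$.

**Part 4.** Let $\theta\ne u$. Choose $a_0$ neither parallel nor orthogonal to $\theta-u$. Then $s_0=\langle a_0,\theta\rangle$ and $t_0=\langle a_0,u\rangle$ differ. The logistic Taylor series gives

$$E(\tau s_0,\tau t_0)=-\frac{\tau^3}{48}(s_0-t_0)^2(2s_0+t_0)+\frac{\tau^5}{480}(4s_0^5-5s_0^4t_0+t_0^5)+O(\tau^7).$$

If the cubic coefficient vanishes, then $t_0=-2s_0\ne0$ and the quintic coefficient does not. So $E\ne0$ for $a=\tau a_0$ with small $\tau>0$.

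The vectors $a$ and $\phi(\theta)-u$ are linearly independent. For small $\epsilon>0$, we can therefore choose $\|c\|\le1$ with

$$\langle c,\phi(\theta)-u\rangle=\epsilon,\qquad\alpha E\langle a,c\rangle=2\epsilon .$$

The bracket in (5) equals $-\epsilon(\sigma(t'+\epsilon)-\sigma(t'))<0$. Hence $\theta\in B_u$. Clearly $u\notin B_u$. ∎

## C Proof of Lemma 4

The next lemma turns a condition on triangles into a coordinate system.

**Lemma 4.** Let $n\ge3$. Suppose unit vectors $\nu(x,y)$, for distinct $x,y\in\mathbb R^n$, satisfy:

- (a) $\nu(y,x)=-\nu(x,y)$ and $\langle\nu(x,y),x-y\rangle>0$;
- (b) $\nu(\cdot,y)$ is continuous away from $y$;
- (c) $\nu(x,y),\nu(y,z),\nu(z,x)$ are linearly dependent for distinct $x,y,z$.

Then there is a continuous, strictly monotone map $T:\mathbb R^n\to\mathbb R^n$ such that $T(x)-T(y)$ is a positive multiple of $\nu(x,y)$ whenever $x\ne y$.

*Proof.* Write $L(x,y)=\mathbb R\,\nu(x,y)$. Lines and planes in this proof are linear subspaces. On any sphere centered at $y$, (a) and (b) make $\nu(\cdot,y)$ homotopic to the outward normal. It has degree one, so it takes every direction.

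**Step 1: if two of the three lines of a triangle agree, so does the third.** Fix $y$ and a line $\ell$. The set

$$Z=\{y\}\cup\{x\ne y:L(x,y)=\ell\}$$

is closed. Call $x\in Z$ *exceptional* if $L(x,z)\ne\ell$ for some other $z\in Z$. We must show that there are no exceptional points. Note that $y$ is not exceptional.

For $w\notin Z$, condition (c) gives

$$L(w,z)\subset P_w:=\ell+L(w,y)\qquad\text{for all }z\in Z,\tag{10}$$

and $P_w$ is a plane.

Let $x$ be exceptional, with witness $z$. We claim that $x$ is interior to $Z$. Fix a line $\ell'$ outside the plane $\ell+L(x,z)$. By surjectivity on small spheres and continuity, there is $z'$ near $x$ with $L(z',x)=\ell'$ and $L(z',z)\ne\ell'$.

If $z'\notin Z$, then $P_{z'}=\ell+\ell'$. Now (10) and (c) give

$$L(z',z)\subset(\ell+\ell')\cap(L(x,z)+\ell')=\ell',$$

a contradiction. So $z'\in Z$. The lines $\ell,L(w,z),L(w,z')$ are independent at $w=x$, hence also for $w$ near $x$. By (10), all such $w$ belong to $Z$. This proves the claim.

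Consider the parallel affine hyperplanes orthogonal to $\ell$. If one contains two points of $Z$, then by (a) all its points in $Z$ are exceptional. Its intersection with $Z$ is thus both open and closed in it. So the whole hyperplane lies in the interior of $Z$.

The offsets of such hyperplanes form an open subset of $\mathbb R$. This subset is also closed, because $Z$ is closed. It omits the hyperplane through $y$, so it is empty. Therefore $Z$ has no interior point, and hence no exceptional point.

**Step 2: construction of $T$.** For $x\ne0$, put $\ell_x=L(x,0)$. Call nonzero points $x,y$ *adjacent* if $\ell_x\ne\ell_y$. Any two nonzero points have a common neighbor.

For adjacent points, (c) and Step 1 show that $L(x,y)$ is a third line in the plane $\ell_x+\ell_y$. Projection along it defines a linear isomorphism $\pi_{yx}:\ell_x\to\ell_y$, with inverse $\pi_{xy}$.

If $\ell_x,\ell_y,\ell_w$ are independent, then

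$$\pi_{yx}=\pi_{yw}\pi_{wx}.\tag{11}$$

Indeed, for $\xi\in\ell_x$, the vector $\pi_{yw}\pi_{wx}\xi-\xi$ lies in both $L(x,w)+L(w,y)$ and $\ell_x+\ell_y$. These are distinct planes, and by (c) both contain $L(x,y)$. So the vector lies in $L(x,y)$, which proves (11).

Given a closed walk of adjacent points $x_k$, choose $w$ with $\ell_w$ outside the finitely many planes $\ell_{x_{k-1}}+\ell_{x_k}$. By (11), the product of the projections along the walk telescopes to the identity. We can therefore choose nonzero vectors $T(x)\in\ell_x$ with $T(y)=\pi_{yx}T(x)$ for all adjacent $x,y$. Set $T(0)=0$.

If $x,y$ are adjacent, or exactly one is zero, then $T(x)-T(y)$ is a nonzero vector of $L(x,y)$. For the remaining distinct pairs, Step 1 gives $L(x,y)=\ell_x=\ell_y$, which contains $T(x)-T(y)$. This difference is also nonzero. Otherwise a common neighbor $w$ would satisfy $L(w,x)=L(w,y)$. Step 1 would then give $L(w,x)=\ell_x$, which is impossible for adjacent points.

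**Step 3: continuity and sign.** Given $x$, choose $y_1,y_2$ with $L(x,y_1)\ne L(x,y_2)$. For $w$ near $x$, write $T(w)=T(y_j)+c_j(w)\nu(w,y_j)$. Then

$$c_1(w)\nu(w,y_1)-c_2(w)\nu(w,y_2)=T(y_2)-T(y_1).$$

This linear system has continuous, independent columns. So $c_1$ and $T$ are continuous near $x$.

By (a), $\langle T(x)-T(y),x-y\rangle$ never vanishes on the connected set $\{(x,y):x\ne y\}$. Replacing $T$ by $-T$ if necessary makes it positive. ∎

## D Proof of Lemma 5

We next show that the map obtained from a regularizer is a gradient.

**Lemma 5.** Let $n\ge3$, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous and strictly monotone. Suppose that for $x\ne y$, every element of $\partial d(x,y)$ is a positive multiple of $T(x)-T(y)$. Then $d$ is of Bregman type.

*Proof.* We use one cited fact: the distributional partial derivatives of a monotone map defined on all of $\mathbb R^n$ are locally finite measures [26, Section 5]. Put $C_{ij}=\partial_iT_j-\partial_jT_i$.

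Fix an open ball $O$ and a point $y\notin\overline O$, and let $W=T-T(y)$. Near $\overline O$, we have $\nabla_xd(x,y)=\beta(x)W(x)$ almost everywhere, with $\beta$ between two positive constants. These bounds hold because $W$ is continuous and nonzero, $d(\cdot,y)$ is locally Lipschitz, and $\|\nabla_xd(x,y)\|\ge d(x,y)/\|x-y\|$.

Let $g^\epsilon$ and $\beta^\epsilon$ be the convolutions of $\nabla_xd(\cdot,y)$ and $\beta$ with a standard nonnegative mollifier. By continuity of $W$, we have $g^\epsilon-\beta^\epsilon W\to0$ uniformly on $O$.

Fix distinct indices $i,j,k$. Since $g^\epsilon$ is a smooth gradient, summing over their cyclic permutations gives

$$\sum_{\rm cyc}\partial_i\big(W_jg^\epsilon_k-W_kg^\epsilon_j\big)=\sum_{\rm cyc}g_k^\epsilon\,C_{ij}.$$

The left side tends to zero in distributions. Hence $\beta^\epsilon\chi\to0$ in distributions, where $\chi=\sum_{\rm cyc}W_kC_{ij}$ is a finite measure on $O$.

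A subsequence of $\beta^\epsilon$ converges weak-star in $L^\infty(|\chi|)$ to a function bounded below by a positive constant. The product of this limit with $\chi$ is zero, so $\chi=0$.

Subtracting this identity for two points $y,y'\notin\overline O$ gives

$$\sum_{\rm cyc}v_kC_{ij}=0\quad\text{on }O,\qquad v=T(y)-T(y').$$

These vectors $v$ span $\mathbb R^n$. Indeed, strict monotonicity gives $\langle v,y-y'\rangle>0$, and $y-y'$ can have any direction. By linearity we may take $v=e_k$, which gives $C_{ij}=0$. Thus $T=\nabla h$ for a continuously differentiable, strictly convex $h$.

The positive level sets of $D_h(\cdot,y)$ are connected $C^1$ hypersurfaces, since they bound compact convex bodies and the gradient does not vanish on them. Along a $C^1$ curve in such a set, the locally Lipschitz function $d(\cdot,y)$ has right derivative $\max_{p\in\partial d(x,y)}\langle p,\dot x\rangle=0$. It is therefore constant on each level set. Both functions increase strictly along rays from $y$, so $d(\cdot,y)=\psi_y(D_h(\cdot,y))$ with $\psi_y$ strictly increasing. ∎

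## E Proof of Theorem 1

If $d$ is of Bregman type and $x\ne y$, then

$$\partial d(x,y)\subset\{c\,(\nabla h(x)-\nabla h(y)):c>0\}.\tag{12}$$

Indeed, each subgradient is a nonzero outward normal to the sublevel set through $x$, and this set is shared with $D_h(\cdot,y)$. We also use the three-point identity

$$D_h(u,y)-D_h(u,x)=D_h(x,y)+\langle\nabla h(x)-\nabla h(y),u-x\rangle .\tag{13}$$

**Condition 3 implies condition 2.** Consider a move from $y$ to $x\ne y$ that satisfies (3). By Lemma 2(1) and (12), the inner product in (13) is nonnegative. Thus $D_h(u,x)<D_h(u,y)$, which excludes cycles.

**Condition 2 implies condition 1.** Solutions of (2) satisfy (3).

**Condition 1 implies condition 3.** Let $m\in\{2,3\}$. Take distinct points $x_1,\dots,x_m$, put $x_0=x_m$, and choose any $p_k\in\partial d(x_k,x_{k-1})$.

Suppose the $p_k$ are linearly independent. Then some $u$ satisfies $\langle p_k,u-x_k\rangle=1$ for all $k$. Lemma 3 gives convex functions $G_k$ with $\nabla G_k(x_k)=-p_k$. For small $\lambda$, each $\lambda G_k$ is a $u$-task, and $x_k$ minimizes $\lambda G_k+\lambda d(\cdot,x_{k-1})$. This is a cycle. The $p_k$ are therefore always dependent.

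Every $p\in\partial d(x,y)$ with $x\ne y$ satisfies $\langle p,x-y\rangle\ge d(x,y)>0$. The case $m=2$ thus shows that all such $p$ are positive multiples of one unit vector $\nu(x,y)$, and that (a) of Lemma 4 holds. The case $m=3$ gives (c). Property (b) holds because the subdifferential of a finite convex function is locally bounded and has a closed graph. By Lemmas 4 and 5, $d$ is of Bregman type.

Finally, suppose $\gamma<\gamma^*(\alpha)$. By Lemma 2(3), some $u$-task $F$ is misleading at a point $y$. For $\tau>0$, let $x_\tau$ minimize $\tau F+d(\cdot,y)$. Since $d(x_\tau,y)\le\tau F(y)$, we have $x_\tau\to y$ as $\tau\to0$. Also $x_\tau\ne y$, because $\nabla F(y)\ne0$ and $\partial d(y,y)=\{0\}$.

Take $p\in\partial d(y,x_\tau)$. By stationarity and (12), $p$ is a positive multiple of $\nabla F(x_\tau)$. Hence $\langle p,u-y\rangle>0$ for small $\tau$. Lemma 3 gives a convex $G$ with $\nabla G(y)=-p$. For small $\lambda$, the $u$-tasks $\lambda\tau F$ and $\lambda G$ produce the cycle $y,x_\tau,y$. This contradiction proves $\gamma\ge\gamma^*(\alpha)$. ∎

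## F Proof of Theorem 2

Write $V_k=D_h(u,\theta_k)$ and $\eta=\lambda^{-1}\sqrt{2/M}\sum_k\epsilon_k$. We may assume $\eta<\infty$. By (7), (13), and strong convexity,

$$V_{k-1}-V_k\ge\frac M2\|\theta_k-\theta_{k-1}\|^2+\frac\kappa\lambda F_k(\theta_k)-\frac{\epsilon_k}\lambda\sqrt{\frac{2V_k}M}.$$

Summing shows that $\max_{k\le K}V_k\le V_0+\eta\max_{k\le K}\sqrt{V_k}$. Hence $\sqrt{V_k}\le\sqrt{V_0}+\eta$ for all $k$. Summing again gives

$$\sum_{k\ge1}\Big[\frac M2\|\theta_k-\theta_{k-1}\|^2+\frac\kappa\lambda F_k(\theta_k)\Big]\le(\sqrt{V_0}+\eta)^2.\tag{14}$$

The losses $f_i,q_i$ are nonnegative and $\mu$-smooth. So $\|\nabla f_i\|^2\le2\mu f_i$ and $\|\nabla q_i\|^2\le2\mu q_i$. Also $\|I-\alpha\nabla^2f_i\|\le1$, because $\alpha\mu\le2$. Cauchy–Schwarz now gives $\|\nabla F_k\|^2\le2\mu(1+\gamma)F_k$. Thus $\sqrt{F_k}$ is $\sqrt{\mu(1+\gamma)/2}$-Lipschitz, and

$$F_k(\theta_{k+j})\le2F_k(\theta_k)+\mu(1+\gamma)\,j\sum_{r=k+1}^{k+j}\|\theta_r-\theta_{r-1}\|^2 .$$

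In the sum over $k$, each increment appears at most $j$ times. Applying (14) completes the proof. ∎

## G Proof of Theorem 3

We show that every $x_0\in B_u$ has a neighborhood in which one task sends any model $y$ to any other model $x$.

Take a task $F$ that is misleading at $x_0$. By linearity in the nodes, we may assume that it has one node. For distinct $x,y$ near $x_0$, put

$$v=\nabla h(x)-\nabla h(y),\qquad\tau=\sqrt{\|v\|},\qquad p=\nabla F(x)+v/\tau .$$

As $x,y\to x_0$, we have $\tau\to0$ and $p\to\nabla F(x_0)$. Since $\langle\nabla F(x_0),u-x_0\rangle>0$, Lemma 3 gives a convex $G$ with $\nabla G(x)=-p$. Its weight (8) stays bounded.

In a small enough neighborhood, $\lambda\tau(F+G)$ is therefore a $u$-task with two nodes. Its gradient at $x$ is $-\lambda v$. So $x$ is stationary for

$$\Psi=\tau(F+G)+D_h(\cdot,y).$$

Any global minimizer $z$ of $\Psi$ satisfies $D_h(z,y)\le\tau(F+G)(y)$, and the right side tends to zero. After shrinking the neighborhood, strong convexity places all minimizers in the unit ball around $x_0$. On this ball, $\Psi$ is strictly convex for small $\tau$, because $\nabla^2F$ is bounded there and $G$ is convex. Hence $x$ is the unique global minimizer.

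By compactness, the learner can follow any compact path in $B_u$ in finitely many steps, with all intermediate models on the path. Part 1 follows by traversing successive segments of the half-line in Lemma 2(3). Part 2 follows from Lemma 2(4), since $\mathbb R^n\setminus\{u\}$ is path connected. ∎

## H Proof of Theorem 4

**Part 1.** The normalized vectors $\nabla N(x-y)$ satisfy (a) and (b) of Lemma 4. If they also satisfied (c), then Lemmas 4 and 5 and Corollary 1(2) would make $N$ an inner-product norm. So there are nonzero $v_1,v_2,v_3$ with sum zero such that the vectors $a_k=\nabla N(v_k)$ are independent.

Let $A$ have rows $a_k^\top$, and put $\Gamma=A[v_1\ v_2\ v_3]$. Then $\det\Gamma=0$. Since $v_1,v_2$ are not parallel, strict convexity gives

$$|\langle a_1,v_2\rangle\langle a_2,v_1\rangle|<N(v_1)N(v_2)=\langle a_1,v_1\rangle\langle a_2,v_2\rangle .$$

So $Av_1$ and $Av_2$ are independent. As $A$ is onto $\mathbb R^3$, some $z$ satisfies $\det(A[v_1\ v_2\ z])\ne0$.

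Replace $v_3$ by $v_3+\epsilon z$, and let $A_\epsilon$ be $A$ with $a_3$ updated accordingly. The new determinant is $\epsilon\det(A_\epsilon[v_1\ v_2\ z])$, and $A_\epsilon\to A$. A small $\epsilon$ of suitable sign therefore gives $\det\Gamma<0$. Normalizing the $a_k$ to unit Euclidean length preserves this sign.

Let task $k$ have weight one, support feature zero, and query feature $a_k$. Its loss is $\frac12\langle a_k,\theta-u\rangle^2$. Among displacements with a given inner product with $a_k$, the multiple of $v_k$ uniquely minimizes $N$. So (2) takes the form

$$\theta\mapsto\theta-\omega_k\langle a_k,\theta-u\rangle v_k ,$$

where $\omega_k>0$ depends on $\lambda$ but not on $\theta$.

One pass acts on the residual vector $r=A(\theta-u)$ by a $3\times3$ matrix $\Phi$. Let $\tilde r_k$ be the residual of task $k$ when it arrives. Then

$$r_k=\tilde r_k+\sum_{j<k}\omega_j\Gamma_{kj}\tilde r_j,\qquad r-\Phi r=\Gamma\operatorname{diag}(\omega)\,\tilde r .$$

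The first relation is triangular with unit diagonal. Hence

$$\det(I-\Phi)=\omega_1\omega_2\omega_3\det\Gamma<0 .$$

The monic characteristic polynomial of $\Phi$ is negative at $1$, so $\Phi$ has a real eigenvalue greater than $1$. The inner product of $r$ with a corresponding left eigenvector grows exponentially unless it is initially zero. Since $A$ is onto, this excludes only a hyperplane of initial models. The total loss is $\frac12\|r\|^2$, which proves part 1.

**Part 2.** Here $\gamma^*(\alpha)=0$. By (3) and Lemma 2(1), each move $v=\theta_k-\theta_{k-1}\ne0$ satisfies

$$\langle\nabla N(v),u-\theta_k\rangle\ge0 .\tag{15}$$

Adding (15) over a cycle of length two gives $-N(v)\ge0$, which is impossible.

For $n=2$, define the antinorm $N^\perp(z)=\max_{N(w)\le1}|\det(z,w)|$. It is a rotation of the dual norm, so it is strictly convex. Put $z=\theta_k-u$ and $\varphi(s)=N^\perp(z-sv)$. For every $s$,

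$$\varphi(s)\ge|\det(z,v)|/N(v).$$

Equality holds at $s_0=\langle\nabla N(v),z\rangle/N(v)$. Indeed, $\det(z-s_0v,\cdot)$ is then a multiple of $\langle\nabla N(v),\cdot\rangle$, whose absolute value on the unit ball is largest at $v/N(v)$.

By strict convexity of the antinorm, $s_0$ is the unique minimizer of the convex function $\varphi$. By (15), $s_0\le0$. Thus $\varphi(0)<\varphi(1)$, that is,

$$N^\perp(\theta_k-u)<N^\perp(\theta_{k-1}-u).$$

Every move strictly decreases this quantity, so there are no cycles. ∎
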